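\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\He}{He}

\title{Local limit theorems for traces of random circulant type matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the exact values of the traces of powers of $n\times n$ random circulant, symmetric circulant and reverse circulant matrices with entries $0$ and $1$. The number of ones is prescribed, their density is bounded away from $0$ and $1$, and in the first two cases the diagonal is zero. For $p=o(\log n/\log\log n)$ and $n$ coprime to $p!$, we prove a joint local limit theorem for the traces of the powers up to $p$ (the even powers in the reverse circulant case). Their law is within $n^{-1/2+o(1)}$, in total variation, of a Gaussian law discretised on an explicit lattice. We deduce that for circulant matrices with independent uniform signs, fixed $p\ge2$ and $n$ coprime to $p!$, the trace of the $p$-th power obeys the classical local central limit theorem if and only if $p$ is not a power of an odd prime.
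\end{abstract}
\maketitle

\section{Introduction and main results}

The traces $\Tr(A_n^k)=\sum_j\lambda_j^k$ are the simplest linear statistics of the eigenvalues of an $n\times n$ matrix $A_n$. For patterned random matrices, their fluctuations are well understood on the scale of the standard deviation. Chatterjee \cite{Ch} proved a central limit theorem in total variation for Gaussian Toeplitz matrices. Liu, Sun and Wang \cite{LSW} treated Toeplitz and Hankel matrices with general entries by the method of moments. Our starting point is a theorem of Adhikari and Saha.

\begin{result}[Theorems 2 and 3 in \cite{AS}]\label{res:AS}
Let $A_n$ be a circulant, symmetric circulant, reverse circulant or Hankel matrix built from independent standard normal variables. Let $p=o(\log n/\log\log n)$, with $p$ even in the last two cases. Then the standardised trace of $A_n^p$ tends to $N(0,1)$ in total variation.
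\end{result}

For fixed powers of circulant type matrices, convergence in distribution has since been proved for independent entries with bounded moments \cite{AS2,MS}. Convergence in total variation is known for a class of entries that are smooth functions of Gaussian variables \cite{AS2}.

If the entries are integers, the distance in Result \ref{res:AS} equals $1$. Its natural replacement is a finer question: \emph{which integer vectors occur as $(\Tr A_n,\dots,\Tr A_n^p)$, and with what probability?} We answer this in the Gaussian window for the three circulant type matrices with entries $0$ and $1$. The answer covers the whole range of $p$ in Result \ref{res:AS}, provided $n$ is coprime to $p!$.

We know of no earlier local limit theorem for these traces. The closest work is in random combinatorics. Local limit theorems for subgraph counts in dense random graphs are due to Gilmer and Kopparty \cite{GK}, Berkowitz \cite{Be}, and Sah and Sawhney \cite{SS}. A joint version is due to Sah, Sawhney and Zhu \cite{SSZ}. For arithmetic progressions in a binomial random subset of $\Z_n$, the local central limit theorem fails \cite{BSS}, and the correct local law was found in \cite{SS}. These results concern a fixed number of statistics of fixed degree. Here both the number and the degree may be nearly of order $\log n$.

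We now describe the matrices. Each is built from an \emph{input} $b:\Z_n\to\{0,1\}$.

\smallskip
\noindent\textbf{Circulant matrix:} $C_n=(b(j-i))_{i,j\in\Z_n}$, with $b(0)=0$.

\smallskip
\noindent\textbf{Symmetric circulant matrix:} $SC_n=(b(j-i))_{i,j\in\Z_n}$, with $b(0)=0$ and $b(-i)=b(i)$.

\smallskip
\noindent\textbf{Reverse circulant matrix:} $RC_n=(b(i+j))_{i,j\in\Z_n}$.

\smallskip
The free values of $b$ are indexed by the set $V$ in the table below. The \emph{slice} is the set of inputs with $\sum_{v\in V}b(v)=s$. Put $q=s/|V|$ and $\sigma^2=q(1-q)$, and let $d$ be the common row sum. In the table, $\He_k$ is the monic Hermite polynomial and $\mathrm{La}_m$ is the Laguerre polynomial orthonormal for $e^{-x}\,dx$.
\[
\begin{array}{c|c|c|c}
 & C_n & SC_n & RC_n\\ \hline
V & \Z_n\setminus\{0\} & (\Z_n\setminus\{0\})/\pm & \Z_n\\
d & s & 2s & s\\
K & \{2,3,\dots,p\} & \{3,4,\dots,p\} & \{4,6,\dots,p\}\\
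c_k & k & 2k & k\\
h_k(x) & x^k/\sqrt{k!} & \He_k(x)/\sqrt{2\,k!} & (-1)^{k/2}\mathrm{La}_{k/2}(x^2)/\sqrt2
\end{array}
\]
We always take $p\in K$. Our standing assumptions are that, for a fixed $\varepsilon>0$,
\begin{equation}\label{eq:ass}
p=p_n=o(\log n/\log\log n),\qquad \gcd(n,p!)=1,\qquad \varepsilon\le q\le1-\varepsilon .
\end{equation}

Let $A_n$ be one of the three matrices and let $\tau_k=n^{-1}\Tr A_n^k$. For $C_n$ put $\nu_k=\tau_k$. For the other two put
\[
\nu_k=n^{-1}\Tr P_k(A_n)+(d-2)\mathbf 1_{\{k\text{ even}\}},\qquad
P_k\Big(u+\frac{d-1}u\Big)=u^k+\Big(\frac{d-1}u\Big)^k .
\]
Define $N=(N_k)_{k\in K}$ recursively by
\begin{equation}\label{eq:N}
\nu_k=\sum_{j\in K,\ j\mid k}c_jN_j .
\end{equation}
The numbers $N_k$ count prime cycles in a graph up to translation, so they are integers. For $C_n$, their integrality is the classical Gauss congruence. Next put
\begin{equation}\label{eq:W}
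W_k=\frac1{\sqrt n}\sum_{\lambda}h_k\Big(\frac{\lambda}{\sigma\sqrt n}\Big),\qquad k\in K,
\end{equation}
where $\lambda$ runs over the eigenvalues of $A_n$ with one copy of the row sum removed.

On the slice, the vectors $(\tau_k)$, $N$ and $W$ are related by triangular affine bijections. Let $\mathcal L$ be the image of $\Z^K$ under the map $N\mapsto W$. If $\kappa_k$ is the leading coefficient of $h_k$, then $\mathcal L$ has covolume
\[
\Delta=\prod_{k\in K}\Delta_k,\qquad \Delta_k=c_k\kappa_k\sigma^{-k}n^{-(k-1)/2}.
\]
We write $\varphi$ for the standard normal density in any dimension.

\begin{theorem}\label{thm:joint}
Assume \eqref{eq:ass} and let $b$ be uniform on the slice. Then $W\in\mathcal L$. Moreover, there is $C=C(\varepsilon)$ such that, for large $n$,
\[
\sup_{w\in\mathcal L}\Big|\frac{\P(W=w)}{\Delta}-\varphi(w)\Big|
+\sum_{w\in\mathcal L}\big|\P(W=w)-\Delta\varphi(w)\big|\le\frac{(\log n)^{Cp}}{\sqrt n}.
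\]
\end{theorem}

In particular, every $w\in\mathcal L$ with $|w|^2\le0.99\log n$ is attained when $n$ is large. In this window, integrality of the $N_k$ is the only constraint on the traces.

The lattice of a single trace is less obvious. Put $\gamma_k=k\mathbf 1_{\{k\mid p\}}$ for $C_n$. For $SC_n$ and $RC_n$ put
\begin{equation}\label{eq:gamma}
\gamma_k=c_k\sum_{\substack{0\le i<p/2\\ k\mid p-2i}}\binom pi(d-1)^i .
\end{equation}
Let $g=\gcd\{\gamma_k:k\in K\}$. Write $\tau_p=\mu+\sum_kv_kW_k$ on the slice, and put $\varsigma^2=\sum_kv_k^2$.

\begin{theorem}\label{thm:single}
Under the assumptions of Theorem \ref{thm:joint}, $\tau_p$ takes its values in one coset $\mathcal C$ of $g\Z$. For large $n$, the errors
\[
\mathcal E(m)=\Big|\P(\tau_p=m)-\frac g\varsigma\,\varphi\Big(\frac{m-\mu}\varsigma\Big)\Big|
\]
satisfy $\varsigma\sup_{m\in\mathcal C}\mathcal E(m)+\sum_{m\in\mathcal C}\mathcal E(m)\le(\log n)^{Cp}/\sqrt n$.
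\end{theorem}

For example, take $RC_n$ with $p=4$ and $\gcd(n,6)=1$. Then $\tau_4$ is the additive energy of a uniform $s$-subset of $\Z_n$. It obeys a local central limit theorem on $2s^2-s+4\Z$, with $\mu=s^4/n+2\sigma^4n(n+1)$ and $\varsigma^2=8\sigma^8n^3$.

Our last theorem concerns independent signs. Put $w_p=1$ for odd $p$. For even $p$ put $w_p=\min(p,v+2)$, where $2^v$ is the largest power of $2$ dividing $p$. Let $\mathcal A$ be the set of integers $m$ such that
\begin{enumerate}
\item[(i)] $nm\equiv1\pmod{2^{w_p}}$;
\item[(ii)] $m\equiv\pm1\pmod\varpi$, if $p$ is a power of an odd prime $\varpi$.
\end{enumerate}
Let $\operatorname{dens}\mathcal A$ be its density in $\Z$.

\begin{theorem}\label{thm:sign}
Let $X_n=(x_{j-i})_{i,j\in\Z_n}$, where the $x_j$ are independent uniform signs. Let $2\le p=o(\log n/\log\log n)$ and $\gcd(n,p!)=1$. Put $T=n^{-1}\Tr X_n^p$ and $\varsigma_0^2=p!\,n^{p-1}$. Then $T\in\mathcal A$, and for large $n$,
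\[
\sum_{m\in\mathcal A}\Big|\P(T=m)-\frac{\varphi(m/\varsigma_0)}{\varsigma_0\operatorname{dens}\mathcal A}\Big|\le\frac{(\log n)^{Cp}}{\sqrt n}.
\]
\end{theorem}

The set $\mathcal A$ is an arithmetic progression unless $p$ is a power of an odd prime. So, for fixed $p$, the classical local central limit theorem holds exactly when $p$ is not such a power. Here we mean total variation approximation by a normal law discretised on the smallest progression that carries $T$.

The proofs use Fourier inversion. As in \cite{Be,SS,SSZ}, we bound the characteristic function by decoupling and by Taylor expansion of a small remainder. Our reduction to centred polynomials modulo $1$ is in the spirit of \cite{SSZ}.

The growing degree causes a further difficulty. Decoupling $r$ times requires exceptional probabilities below $\exp(-2^r)$. At that accuracy hypercontractivity loses a factor $2^{rp/2}$, which may exceed every power of $n$. At high frequencies we absorb this loss by using many independent local systems. At lower frequencies we avoid it by bounding the Fourier transform of each block \emph{before} decoupling, and then using concentration in the Hamming metric.

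Section \ref{sec:thm} deduces the theorems from two lemmas. Section \ref{sec:arith} contains the arithmetic, and Section \ref{sec:cf} estimates the characteristic function. A Gaussian approximation is proved in the appendix.

\section{Proofs of Theorems \ref{thm:joint}, \ref{thm:single} and \ref{thm:sign}}\label{sec:thm}

Throughout, $n$ is large and the constants $c,C$ depend only on $\varepsilon$. We write $X\lesssim Y$ if $|X|\le(\log n)^{Cp}Y$. Thus $p^{Cp}\lesssim1$, and any quantity that is $\lesssim1$ is at most $n^{o(1)}$. Put $\e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from a real number $x$ to $\Z$.

\begin{lemma}\label{lem:lattice}
The $N_k$ are integers. On the slice, $\tau_p=\sum_k\gamma_kN_k+\mathrm{const}$ and $W=\Lambda N+\mathrm{const}$. The matrix $\Lambda$ is lower triangular with diagonal $(\Delta_k)$, and
\[
\Lambda_{jk}\lesssim n^{-(k-1)/2},\qquad(\Lambda^{-1})_{kj}\lesssim n^{(k-1)/2}.
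\]
\end{lemma}

For $\theta\in\mathbb R^K$ put $t(\theta)=2\pi(\Lambda^{-1})^{\mathsf T}\theta$, so that $2\pi\theta\cdot N-t(\theta)\cdot W$ is constant on the slice. Let $\Omega$ be the image of $[-\frac12,\frac12]^K$ under this map. Let $\chi(t)$ be the average of $e^{it\cdot W}$ over the slice.

\begin{lemma}\label{lem:cf}
If $|t|\le\log^{30}n$, then $\chi(t)-e^{-|t|^2/2}\lesssim n^{-1/2}$. For every other $t\in\Omega$, $|\chi(t)|\le\exp(-\log^4n)$.
\end{lemma}

We first prove the theorems from these two lemmas.

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Fourier inversion on $\Z^K$ gives
\[
\frac{\P(W=w)}\Delta=(2\pi)^{-|K|}\int_\Omega\chi(t)e^{-it\cdot w}\,dt,\qquad w\in\mathcal L .
\]
By Lemma \ref{lem:lattice}, $\Omega$ contains the ball of radius $\log^{30}n$. This ball has volume $\lesssim1$, and $\Omega$ has volume $(2\pi)^{|K|}/\Delta\le\exp(\log^3n)$. Lemma \ref{lem:cf} now gives the bound on the supremum.

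Since $\Lambda$ is triangular, a sum over $\mathcal L$ is an iterated sum over cosets of the groups $\Delta_k\Z$, and $\Delta_k\lesssim n^{-1/2}$. Hence the cube $[-\log n,\log n]^K$ contains $\lesssim1/\Delta$ points of $\mathcal L$. The sums of $\Delta\varphi$ over this cube and over all of $\mathcal L$ both differ from $1$ by $\lesssim n^{-1/2}$. Summing the pointwise bound over the cube controls the error there. It also shows that both measures have mass $\lesssim n^{-1/2}$ outside the cube.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
The first assertion follows from Lemma \ref{lem:lattice}. Let $|u|\le1/(2g)$, and let $\theta\in[-\frac12,\frac12]^K$ be congruent to $u\gamma$ modulo $\Z^K$. Then $|\E\,\e(u\tau_p)|=|\chi(t(\theta))|$.

Suppose that $|t(\theta)|\le\log^{30}n$. Then $\|u\gamma_k\|\lesssim n^{-(k-1)/2}$ for all $k$. As $\gamma_p=c_p$, we have $u=j/c_p+u'$ with $j\in\Z$ and $u'\lesssim n^{-(p-1)/2}$. Since $\gamma_k\lesssim n^{(p-k)/2}$, it follows that $\|j\gamma_k/c_p\|\lesssim n^{-1/2}$. So every $j\gamma_k/c_p$ is an integer. Thus $j/c_p\in g^{-1}\Z$, which forces $j=0$. Therefore $\theta=u\gamma$ and $t(\theta)=2\pi uv$.

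By Lemma \ref{lem:cf}, the characteristic function of $\tau_p$ is thus within $\lesssim n^{-1/2}$ of that of $N(\mu,\varsigma^2)$ when $2\pi|u|\varsigma\le\log^{30}n$. For the other $|u|\le1/(2g)$ it is at most $\exp(-\log^4n)$ in absolute value. Both $\varsigma n^{-(p-1)/2}$ and its reciprocal are $\lesssim1$. Fourier inversion on $\mathcal C$ and summation finish the proof as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Condition on $x_0=-1$ and on the number $s$ of positive signs. Then $X_n$ is $2C_n$ minus the all-ones matrix, and $b$ is uniform on the slice. With $m=2s-n$, comparison of the eigenvalues gives
\[
T=2^p\tau_p+t_s,\qquad t_s=\frac{m^p-(2s)^p}n .
\]
For $C_n$ we have $\tau_p\in g\Z$, $\mu=s^p/n$ and $\varsigma^2=p!\sigma^{2p}n^{p-1}$. Here $g=\varpi$ if $p$ is a power of a prime $\varpi$, and $g=1$ otherwise.

Outside an event of probability $O(1/n)$, we have $|m|\le\sqrt n\log n$. Then $(2\sigma)^p-1\lesssim n^{-1}$ and $m^p/n\lesssim\varsigma_0n^{-1/2}$. By Theorem \ref{thm:single}, the conditional law of $T$ is within $\lesssim n^{-1/2}$ of $N(0,\varsigma_0^2)$ discretised on $t_s+2^pg\Z$.

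Now $t_s$ is an integer polynomial in $s$. The binomial variable $s$ is uniform modulo $2^pg$ up to an error $O(1/n)$. It remains to find the law of $t_s$ modulo $2^pg$ for uniform $s$.

Modulo $2^p$ we have $nt_s\equiv m^p$, where $m$ is a uniform odd residue. So $nt_s$ is uniform on the $p$-th powers of units, which are the residues congruent to $1$ modulo $2^{w_p}$. If $g$ is an odd prime, then $nt_s\equiv m-2s=-n$, so $t_s\equiv-1\pmod g$. If $g=2$, then $nt_s\equiv m^p-2^ps\pmod{2^{p+1}}$. The substitution $s\mapsto n-s$ preserves $m^p$ and changes the parity of $s$. So the two lifts of each residue modulo $2^p$ are equally likely.

The case $x_0=1$ follows from $T(-x)=(-1)^pT(x)$. Averaging the two cases proves the theorem.
\end{proof}

\section{Proof of Lemma \ref{lem:lattice} and reduction modulo one}\label{sec:arith}

A \emph{word} is a sequence $(i_1,\dots,i_k)$ in $\Z_n$ with all $b(i_l)=1$. For $RC_n$ we consider only words of even length. A word is \emph{closed} if $\sum i_l=0$ for $C_n$ and $SC_n$, and if $\sum(-1)^li_l=0$ for $RC_n$. It is \emph{reduced} if, cyclically, $i_{l+1}\ne-i_l$ for $SC_n$ and $i_{l+1}\ne i_l$ for $RC_n$. For $C_n$ every word is reduced. A word is \emph{primitive} if it is not a power of a shorter word.

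\begin{proof}[Proof of Lemma \ref{lem:lattice}]
We claim that $\nu_k$ counts the closed reduced words of length $k$. This is clear for $C_n$. For the other two matrices we use the Ihara--Bass formula \cite{Ba}. It says that a $d$-regular graph with $v$ vertices and adjacency matrix $A$ has $\Tr P_k(A)+v(d-2)\mathbf 1_{\{k\text{ even}\}}$ closed, cyclically non-backtracking walks of length $k$. Apply it to the graph of $SC_n$ and to the bipartite graph with biadjacency matrix $RC_n$.

Since $\gcd(n,p!)=1$, a root of a closed word is closed. No closed reduced word is shorter than $\min K$. By \eqref{eq:N}, $c_kN_k$ therefore counts the primitive closed reduced words.

A group of order $c_k$ acts freely on these words. For $C_n$ it is the group of rotations. For $SC_n$ adjoin the map to $(-i_k,\dots,-i_1)$; a word fixed by a reflection would have $i_l=-i_l$ or $i_{l+1}=-i_l$ for some $l$. For $RC_n$ take the even rotations and the map to $(i_k,\dots,i_1)$; a word fixed by a reflection would have $i_{l+1}=i_l$. Hence $N_k\in\Z$.

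The identity $x^j=\sum_{i<j/2}\binom ji(d-1)^iP_{j-2i}(x)+\mathrm{const}$ gives \eqref{eq:gamma}. In all three cases the coefficient of $N_k$ in $\tau_j$ is $\lesssim n^{(j-k)/2}$. The coefficient of $\tau_j$ in any $W_i$ is $\lesssim n^{-(j-1)/2}$. This proves the assertions about $\Lambda$.

Conversely, $c_kN_k$ is a signed sum of some $\nu_j$ with $j\le k$, by M\"obius inversion. Expand $x^j$, or $n^{-j/2}P_j(\sigma\sqrt n\,x)$, in the polynomials $h_i$. The coefficients are $\lesssim1$, and the terms with $i\notin K$ have constant trace on the slice. This gives the bound on $\Lambda^{-1}$.
\end{proof}

We next split $N_k$ into counts of solutions of linear equations. Call $i\in\Z_n^r$ \emph{distinct} if its entries represent $r$ different elements of $V$. Let $\mathcal G_r$ be the group of permutations of $r$ coordinates, or of signed permutations in the case of $SC_n$.

A \emph{type} of \emph{level} $r\ge2$ is a vector $a\in\Z^r$ with nonzero entries, $\gcd(a_1,\dots,a_r)=1$ and $\|a\|_1\le p$. We identify $a$ with $\pm\pi a$ for $\pi\in\mathcal G_r$, and we exclude the class of $(1,-1)$. For $RC_n$ we also require $\sum a_l=0$. There are $\lesssim1$ types. Put $\Aut a=\{\pi\in\mathcal G_r:\pi a=\pm a\}$ and
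\[
S_a(b)=\frac1{|\Aut a|}\sum_{i\text{ distinct},\ a\cdot i=0}b(i_1)\cdots b(i_r).
\]
This is an integer, because $\Aut a$ acts freely on the distinct solutions.

Let $f=b-q$ on $V$. View $f$ as a function on $\Z_n$, with $f(0)=0$ for $C_n$ and $SC_n$, and put $\hat f(\xi)=\sum_if(i)\e(i\xi/n)$. For any $a\in\Z^r$, zero entries allowed, put
\[
U_a(f)=\sum_{i\in\Z_n^r,\ a\cdot i=0}\ \prod_lf(i_l)=\frac1n\sum_{\xi\in\Z_n}\prod_l\hat f(a_l\xi).
\]
Let $z(a)$ be the number of zero entries of $a$. A function $F$ on $\{0,1\}^V$ has \emph{size at most $D$} if $F=\mathrm{const}+\sum_a\alpha_aU_a(f)$, where each $a$ has length $r(a)\in[1,p]$ and $\|a\|_1\le p$, and
\[
\sum_a|\alpha_a|\,n^{(r(a)-1+\min(z(a),2))/2}\le D .
\]

\begin{lemma}\label{lem:types}
Below, $r$ denotes the level of the type $a$.
\begin{enumerate}
\item[(i)] On the slice, $N_k=\mathrm{const}+\sum_am_{ka}S_a(b)$. Here $m_{ka}=0$ if $\|a\|_1>k$, and
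$|m_{ka}|\le c_k^{-1}|\Aut a|\,(3p^2\sqrt n)^{k-r}$.
\item[(ii)] For each $k\in K$ there are types $a^k$ and $\bar a^k$ of $\ell^1$-norm $k$ such that $m_{ka^k}=1$, the level of $\bar a^k$ is $k$, and $m_{k\bar a^k}=|\Aut\bar a^k|/c_k\ge1$.
\item[(iii)] $S_a(f)$ has size $\lesssim n^{(r-1)/2}$. On the slice,
$S_a(f)=S_a(b)+\sum_{a'}e_{aa'}S_{a'}(b)+\mathrm{const}$,
where $a'$ has level $r'<r$ and $e_{aa'}\lesssim n^{(r-r')/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Group the words by their pattern of equal letters. For $SC_n$, use equality up to sign and record the relative signs. The pattern decides whether a word is reduced and primitive. Closedness is one linear equation in the distinct letters.

Suppose that $r$ letters have nonzero coefficient in this equation and $z$ letters have coefficient zero. Each of the latter occurs at least twice, so $r+2z\le k$. On the slice, summing over these $z$ letters gives a constant factor at most $n^z$. Since $b^2=b$, the remaining sum is constant or equals $|\Aut a|S_a(b)$ for a type $a$ of level $r$ with $\|a\|_1\le k$. Finally, a pattern with at least $r$ letters is specified by at most $k-r$ repetitions, so there are at most $(3p^2)^{k-r}$ such patterns.

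(ii) Let $\bar a^k$ be the type of the pattern with $k$ different letters. For $C_n$ and $SC_n$ let $a^k=(k-1,1)$. For $RC_n$ let $a^k=(k/2,1-k/2,-1)$. Since $\|a^k\|_1=k$, no cancellation occurs in a word of length $k$ and type $a^k$. Such words have the form $(i,\dots,i,j)$, respectively $(i,j,\dots,i,j,i,j')$, up to the group in the preceding proof. They are primitive and reduced. Each solution counted by $S_{a^k}$ gives exactly one orbit of $c_k$ words. So $m_{ka^k}=1$.

(iii) Remove the distinctness condition by inclusion--exclusion. This gives $\lesssim1$ unrestricted sums with coefficients $\lesssim1$. In each, a group of $m$ merged variables carries the function $f^m=A_m+B_mf-A_m\mathbf 1_{\{0\}}$. Here $A_m$ and $B_m$ are bounded, $A_1=0$, and the last term is absent for $RC_n$.

Expand the product. A variable carrying $\mathbf 1_{\{0\}}$ disappears. Suppose that $z$ variables carry a constant and $r'$ carry $f$. If the former all have coefficient zero in the equation, we get $n^zU_{a'}(f)$ with $r'+z(a')+2z\le r$. Otherwise the equation can be solved for one of them, and we get $n^{z-1}\hat f(0)^{r'}$ with $r'+2z\le r$. Both have the asserted size.

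On the slice $\hat f(0)=0$, so only vectors $a'$ without zero entries remain. Their entries are invertible modulo $n$. Adding the constant $q$ to $f$ therefore changes $U_{a'}$ only by a constant. Now $f+q$ equals $b+q\mathbf 1_{\{0\}}$, or $b$ in the case of $RC_n$. Expand, and group equal variables as in (i). The only term of level $r$ is $S_a(b)$, and the other coefficients obey the stated bound.
\end{proof}

Put $R=n^{1/100}$. Given real numbers $\beta_a$ indexed by the types, write $D_a=|\beta_a|n^{(r-1)/2}$, where $r$ is the level of $a$.

\begin{lemma}\label{lem:dich}
Let $\theta\in[-\frac12,\frac12]^K$. There are $\beta_a\in[-\frac12,\frac12]$ such that $\theta\cdot N-\sum_a\beta_aS_a(f)$ is constant modulo $1$ on the slice. Moreover, either $\max_aD_a>R$ or $|t(\theta)|\le n^{1/90}$.
\end{lemma}

\begin{proof}
Put $\alpha_a=\sum_k\theta_km_{ka}$. Choose the $\beta_a$ in decreasing order of level so that
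\[
\beta_{a'}+\sum_a\beta_ae_{aa'}\equiv\alpha_{a'}\pmod1 .
\]
Since each $S_a(b)$ is an integer, this proves the first assertion.

Suppose that all $D_a\le R$. Then $\|\alpha_a\|\le R_1n^{-(r-1)/2}$ for all $a$, with $R_1\lesssim R$. Put $x_k=|\theta_k|n^{(k-1)/2}$. We show by downward induction that $x_k\le R_1(12p^2)^{p-k}$.

Assume this for the indices $j>k$. Together they contribute $\lesssim Rn^{-1/2}$ to any $\alpha_a$. The indices $j<k$ do not contribute to $a^k$ or $\bar a^k$. The type $a^k$ therefore gives $|\theta_k|=\|\theta_k\|\lesssim Rn^{-1/2}$. It follows that $|\alpha_{\bar a^k}|<\frac12$, and so $|\alpha_{\bar a^k}|=\|\alpha_{\bar a^k}\|$. Dividing by $m_{k\bar a^k}$, we get
\[
x_k\le R_1+\sum_{j>k}(3p^2)^{j-k}x_j .
\]
This completes the induction. Lemma \ref{lem:lattice} now gives $|t(\theta)|\lesssim R$.
\end{proof}

\section{Proof of Lemma \ref{lem:cf}}\label{sec:cf}

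From now on, $\P$ and $\E$ refer to independent Bernoulli$(q)$ variables $b(v)$, $v\in V$. Put $y_v=f(v)/\sigma$ and $Z=|V|^{-1/2}\sum_vy_v$. The slice has probability $(2\pi\sigma^2|V|)^{-1/2}(1+O(1/n))$, and
\begin{equation}\label{eq:slice}
\E[G\,\mathbf 1_{\rm slice}]=\int_{-1/2}^{1/2}\E\Big[G\,\e\Big(\theta_0\sum_{v\in V}f(v)\Big)\Big]d\theta_0 .
\end{equation}
Formula \eqref{eq:W} defines $W_k$ off the slice too, with $q$ and $\sigma$ held fixed.

Every function of such variables has a Walsh expansion $F=\sum_UF_U\prod_{v\in U}y_v$. Put $\Inf_vF=\sum_{U\ni v}F_U^2$. Let $\partial_vF$ be the change in $F$ when the variable $v$ is flipped. We use the following standard facts. See \cite[Chapter 10]{OD} for (a), \cite[Chapters 15 and 7]{BLM} for (b) and (c), and \cite{MOO} for (d). Part (e) is $r$ applications of the Cauchy--Schwarz inequality.

\begin{result}\label{res:tools}
Consider at most $2n$ independent Bernoulli$(q)$ variables, and let $m\ge2$.
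\begin{enumerate}
\item[(a)] If $\deg F\le k$, then $\|F\|_m\le(C_0m)^{k/2}\|F\|_2$.
\item[(b)] $\|F-\E F\|_m\le C\sqrt m\,\|(\sum_v(\partial_vF)^2)^{1/2}\|_m$.
\item[(c)] If $\P(\mathcal B)\ge e^{-J}$, then the Hamming distance to $\mathcal B$ is at most $2\sqrt{nJ}$ with probability at least $1-e^{-J}$.
\item[(d)] If $Q$ is a real multilinear polynomial of degree at most $k$, then replacing the $y_v$ by independent standard normal variables changes $\E e^{iQ(y)}$ by at most $C^k\sum_v(\Inf_vQ)^{3/2}$.
\item[(e)] Let $X_0,\dots,X_r$ be any independent random vectors, and let $X_l^0,X_l^1$ be independent copies of $X_l$. For real $\Phi$ put
\[
\Box\Phi=\sum_{\omega\in\{0,1\}^r}(-1)^{|\omega|}\Phi(X_0,X_1^{\omega_1},\dots,X_r^{\omega_r}).
\]
Then $|\E\,\e(\Phi)|^{2^r}\le|\E\,\e(\Box\Phi)|$.
\end{enumerate}
\end{result}

In (e), the vectors $X_1,\dots,X_r$ will consist of the variables in disjoint \emph{blocks} of $V$, and $X_0$ of the remaining variables. We need four lemmas.

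\begin{lemma}\label{lem:taylor}
Let $\psi_0,\dots,\psi_M$ be real functions of disjoint sets of variables, at most $2n$ in all. Let $J\ge1$ be an integer. Let $Q$ be a real polynomial in these variables with $\deg Q\le p$ and $\|Q\|_{2J}\le1/20$. Then
\[
\Big|\E\,\e\Big(\sum_m\psi_m+Q\Big)\Big|\le e^{-J}+(3n)^{pJ}\max_{|I|\le pJ}\prod_{m\notin I}|\E\,\e(\psi_m)| .
\]
\end{lemma}

\begin{lemma}\label{lem:soft}
Let $1\le r\le p$, $J=\lceil2^r\log^5n\rceil$ and $n^{-1/10}\le\rho\le1$. Let $B_1,\dots,B_{r-1}$ be blocks with at most $\rho n$ elements each, and let $V'$ be the rest of $V$. Let $\Phi=F+F'$ be real, where $F$ has size at most $n^{1/80}\rho^{-(r-1)/2}$ and $\deg F'\le\max(r-1,1)$. Let $\Psi=\Box\Phi$ be taken over these $r-1$ blocks. If
\[
\max_{v\in V'}\Inf_v\Psi\le n^{-3/4}\qquad\text{and}\qquad I:=\sum_{v\in V'}\Inf_v\Psi\ge J^{10},
\]
then $|\E\,\e(\Phi)|\le C\exp(-\log^5n)$.
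\end{lemma}

\begin{lemma}\label{lem:large}
Let $|\beta_a|\le\frac12$ for all types and $\max_aD_a>R$. For every real $\theta_0$, the function $\Phi=\sum_a\beta_aS_a(f)+\theta_0\sum_vf(v)$ satisfies $|\E\,\e(\Phi)|\le C\exp(-\log^5n)$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Each $W_k$ has size $\lesssim1$, and $\Inf_vW_k\lesssim1/n$. For all $t$ and $u$, $\Var(t\cdot W+uZ)\ge(|t|^2+u^2)/2$. If $|t|,|u|\le\log^{30}n$, then
\[
\E e^{i(t\cdot W+uZ)}-e^{-(|t|^2+u^2)/2}\lesssim n^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cf}]
If $t\in\Omega$ and $|t|>n^{1/90}$, the bound follows from Lemma \ref{lem:dich}, Lemma \ref{lem:large} and \eqref{eq:slice}.

Let $|t|\le n^{1/90}$. Put $\Phi=t\cdot W/2\pi+\theta_0\sum_vf(v)$ and $u=2\pi\theta_0\sigma|V|^{1/2}$, so that $2\pi\Phi=t\cdot W+uZ$. By \eqref{eq:slice} and the last part of Lemma \ref{lem:gauss}, it suffices to show that $|\E\,\e(\Phi)|\le C\exp(-\log^5n)$ whenever $\max(|t|,|u|)>\log^{30}n$.

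If $|u|\le n^{1/50}$, apply Lemma \ref{lem:soft} with $r=\rho=1$. Its hypotheses follow from Lemma \ref{lem:gauss}, because the sum of the influences is at least the variance.

If $|u|>n^{1/50}$, put $J=\lceil\log^5n\rceil$. Choose $M=J^3$ disjoint subsets of $V$, each with $\lceil\theta_0^{-2}\rceil\le Cn^{24/25}$ elements. Let $\psi_m$ be $\theta_0$ times the sum of $f$ over the $m$-th set. Then $|\E\,\e(\psi_m)|\le e^{-8\sigma^2}$. Let $Q$ consist of the Walsh terms of $t\cdot W/2\pi$ that meet these sets, and let $\psi_0$ be the rest of $\Phi$. The influence bound gives $\|Q\|_2^2\lesssim n^{1/45-1/25}$. By Result \ref{res:tools}(a), $\|Q\|_{2J}=o(1)$. Lemma \ref{lem:taylor} gives the required bound.
\end{proof}

We now prove the first three lemmas. Lemma \ref{lem:gauss} is proved in the appendix.

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
Replace $\e(Q)$ by $\sum_{j<J}(2\pi iQ)^j/j!$. The error has mean at most $(2\pi/20)^J\le e^{-J}$. This sum has degree at most $pJ$ and $L^2$-norm at most $2$, so its Walsh coefficients have $\ell^1$-norm at most $(3n)^{pJ}$. Each Walsh monomial meets at most $pJ$ of the sets of variables. The other sets factor out by independence.
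\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:soft}]
\textbf{Step 1: choosing a sparse set.} Put each element of $V'$ in a set $Y$ independently with probability $\eta=J^3/I\le J^{-7}$. Let $w_i=\sum_{|U\cap Y|=i}\Psi_U^2$. For $i\ge1$ its mean is at most $J^3(p\eta)^{i-1}$. The sum $\sum_iiw_i=\sum_{v\in Y}\Inf_v\Psi$ has mean $J^3$ and variance at most $J^3n^{-3/4}$. By the inequalities of Markov and Chebyshev, we can fix $Y$ so that
\begin{equation}\label{eq:Y}
|Y|\le8nJ^{-7},\qquad J^3/4\le w_1\le\sum_iiw_i\le2J^3,\qquad\sum_{i\ge2}(8C_0J)^iw_i\le1/J .
\end{equation}

Let $y$ denote the variables in $Y$. Let $x$ denote all other variables of $\Psi$, including both copies of each block. Write $f_B$ for the part of $f$ supported on $B$. Call $x$ \emph{good} if
\[
\|\hat f_{V'\setminus Y}\|_\infty\le\sqrt n\log^3n,\qquad\|\hat f_{B_l}\|_\infty\le\sqrt{\rho n}\log^3n\ \text{ for both copies of each }B_l .
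\]
By Hoeffding's inequality, this fails with probability at most $\exp(-\log^5n)$.

\textbf{Step 2: a Lipschitz estimate.} Let $x,x'$ be good and at Hamming distance at most $2\sqrt{nJ}$. Put $G(y)=\Psi(x,y)-\Psi(x',y)$. We claim that
\begin{equation}\label{eq:lip}
\|G-\E G\|_{2J}\le n^{-1/6}.
\end{equation}
The function $F'$ contributes only a constant to $G$. By Result \ref{res:tools}(b), it suffices to bound the $\ell^2$-norm of $(\partial_vG)_{v\in Y}$. This norm is always at most $n^{Cp}$. By \eqref{eq:Y}, $\|\hat f_Y\|_\infty>\sqrt n$ has probability at most $\exp(-cJ^7)$, which is negligible in $L^{2J}$. So assume $\|\hat f_Y\|_\infty\le\sqrt n$.

Consider a term $U_a(f)$ of $F$, where $a$ has length $k$. In each of its $k$ factors, split $f$ into its parts on the blocks, on $Y$ and on $V'\setminus Y$. Only products in which every block occurs survive the operation $\Box$. Flipping $v$ replaces $j\ge1$ of the factors from $Y$ by transforms of point masses at $v$ (at $\pm v$ for $SC_n$). Telescope the difference between $x$ and $x'$, so that one further factor is the transform of a difference $\zeta$ with $\|\zeta\|_2^2\le4\sqrt{nJ}$. This produces $\lesssim1$ terms.

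In one such term, let $H(\xi)$ be the product of the $k-j$ factors that are not point masses. With the $L^2$-norm taken for the uniform probability on $\Z_n$,
\[
\|H\|_2\lesssim\rho^{(r-1)/2}n^{(k-j)/2}\,\vartheta .
\]
If $\zeta$ sits at a nonzero entry of $a$, Parseval's identity allows $\vartheta=\|\zeta\|_2/\sqrt{\rho n}\lesssim n^{-1/5}$. Otherwise goodness allows $\vartheta=1$.

The $\ell^2$-norm over $v$ of this term is at most $C\sqrt n\|H\|_2$. If $j=1$ and the point mass sits at a nonzero entry, Parseval's identity improves this to $C\|H\|_2$. So the factor $\sqrt n$ occurs only if $j\ge2$ or the point mass sits at a zero entry. The value $\vartheta=1$ occurs only if $\zeta$ occupies a zero entry of its own. In every case the norm is
\[
\lesssim\rho^{(r-1)/2}\,n^{(k-1+\min(z(a),2))/2}\,n^{-1/5}.
\]
Summing over the terms of $F$ gives $\lesssim n^{1/80-1/5}$. This proves \eqref{eq:lip}.

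\textbf{Step 3: concentration.} Write $\Psi(x,y)=c_0(x)+\sum_{v\in Y}c_v(x)y_v+Q_x(y)$, where $Q_x$ contains the Walsh terms of degree at least $2$ in $y$. Let $c(x)=(c_v(x))_{v\in Y}$. Then $\E|c(x)|^2=w_1$. Result \ref{res:tools}(a) and \eqref{eq:Y} give
\[
\E|c(x)|^4\le C^pw_1^2,\qquad\E\sum_vc_v(x)^4\lesssim n^{-3/4},\qquad\E\|Q_x\|_{2J}^2\le1/J .
\]
By the Paley--Zygmund and Markov inequalities, the sets
\begin{align*}
\mathcal B_1&=\{x\text{ good}:|c(x)|^2\ge J^3/8\},\\
\mathcal B_2&=\{x\text{ good}:\max_v|c_v(x)|\le n^{-1/6},\ \|Q_x\|_{2J}\le1/40\}
\end{align*}
both have probability at least $C^{-p}\ge e^{-J}$. By Result \ref{res:tools}(c), with probability at least $1-2e^{-J}$ the point $x$ is within distance $2\sqrt{nJ}$ of some $x_1\in\mathcal B_1$ and some $x_2\in\mathcal B_2$.

Suppose that such an $x$ is good. By \eqref{eq:lip}, $|c(x_2)|^2\ge J^3/10$. Also, up to a constant, $\Psi(x,\cdot)$ differs from $\sum_vc_v(x_2)y_v$ by a polynomial of $L^{2J}$-norm at most $1/20$. The coefficients are small, so $|\E\,\e(c_v(x_2)y_v)|\le\exp(-c_v(x_2)^2)$. Lemma \ref{lem:taylor} gives $|\E_y\,\e(\Psi(x,y))|\le2e^{-J}$.

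\textbf{Step 4: decoupling.} Condition the variables in each block, and those in $V'\setminus Y$, on their bounds from Step 1. This changes $\E\,\e(\Phi)$ by at most $2\exp(-\log^5n)$, and the blocks remain independent. Apply Result \ref{res:tools}(e) to the conditioned variables. By Step 3, its right side is at most $Ce^{-J}$. Taking the root of order $2^{r-1}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:large}]
Let $r$ be the highest level at which some $D_a$ exceeds $R$. Let $a$ maximise $D_a$ at this level, and put $D=D_a$ and $\beta=\beta_a$.

Call $a'\in\Z^r$ \emph{foreign} if $\|a'\|_1\le p$ and $a'$ is not a multiple of $a$. There are $\lesssim1$ foreign vectors. Call a solution of $a\cdot i=0$ in $\Z_n^r$ \emph{clean} if $a'\cdot i\ne0$ for every foreign $a'$. A clean solution is distinct, and the coefficient of $f(i_1)\cdots f(i_r)$ in $\Phi$ is exactly $\beta$.

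\smallskip
\noindent\textbf{Case I: $D\le Rn^{(r-1)/20}$.} Put $\rho=\min\{1/p,(R/D)^{2/(r-1)}\}$. Then $\rho\ge n^{-1/10}$ and
\[
Rp^{-p}\le D\rho^{(r-1)/2}\le R .
\]
The equation $a\cdot i=0$ has $n^{r-1}$ solutions. At most $p^2n^{r-2}$ of them solve a given foreign equation, since some $2\times2$ minor is a nonzero integer of absolute value at most $p^2$. So at least half of the solutions are clean.

Assign the elements of $V$ independently to blocks $B_1,\dots,B_{r-1}$, with probability $\rho/2$ for each block, and to $V'$ otherwise. A clean solution has $i_l\in B_l$ for $l<r$ and $i_r\in V'$ with probability at least $(\rho/2)^{r-1}/2$. Some block has more than $\rho n$ elements with probability at most $pe^{-c\rho n}$. We can therefore fix blocks of at most $\rho n$ elements for which there are at least $C^{-r}(\rho n)^{r-1}$ such solutions. For $\Psi=\Box\Phi$ it follows that
\[
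I\ge C^{-r}D^2\rho^{r-1}\ge n^{1/50-o(1)}\ge J^{10}.
\]

Fix $v\in V'$. A type of level $r'\ge r$ has $\lesssim(\rho n)^{r-2}n^{r'-r}$ distinct solutions that contain $v$ and meet every block. Hence $\Inf_v\Psi\lesssim R^2/(\rho n)$, which is below $n^{-3/4}$. Let $F$ be the part of $\Phi$ of level at least $r$. It has size $\lesssim D$ by Lemma \ref{lem:types}(iii). Lemma \ref{lem:soft} now applies.

\smallskip
\noindent\textbf{Case II: $D>Rn^{(r-1)/20}$.} Let $C_1$ be a large constant. Let $L\ge0$ be the largest integer with $|\beta|(2L+1)^{(r-1)/2}\le C_1^{-r}$, and put $L=0$ if there is none. In both cases
\begin{equation}\label{eq:L}
(2L+1)/n\le D^{-2/(r-1)}\le n^{-1/10}.
\end{equation}
Let the $\delta_{l,j}$ be independent differences of two independent Bernoulli$(q)$ variables, and put
\[
\psi=\beta\sum_{j\in\{-L,\dots,L\}^r,\ a\cdot j=0}\delta_{1,j_1}\cdots\delta_{r,j_r}.
\]
The sum has at most $(2L+1)^{r-1}$ terms. It has at least $(L+1)^{r-1}/p$ terms, as one sees by taking differences in the largest fibre of $j\mapsto a\cdot j$ on $\{0,\dots,L\}^r$.

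We claim that $|\E\,\e(\psi)|\le1-\eta$ with $\eta=C^{-r}/p$. If $|\beta|>C_1^{-r}$, then $\E\,\e(\psi)=1-(2\sigma^2)^r(1-\cos2\pi\beta)$, and the claim follows from $|\beta|\le\frac12$. Otherwise $C^{-r}/p\le\E\psi^2\le C_1^{-2r}$. Also $\E\psi^4\le(4C_0)^{2r}(\E\psi^2)^2$, and $\psi$ is symmetric. For large $C_1$, Taylor's formula gives $0\le\E\,\e(\psi)\le1-\E\psi^2$.

Put $J=\lceil2^r\log^5n\rceil$ and $M=\lceil J^3/\eta\rceil\lesssim1$. We shall place $M$ independent copies of $\psi$ in $\Box\Phi$.

There is $v\in\Z^r$ with entries $\lesssim1$ such that $a\cdot v=0$ and $a'\cdot v\ne0$ for all foreign $a'$. Indeed, take $v=(a_rx_1,\dots,a_rx_{r-1},-\sum_{l<r}a_lx_l)$ with $x\in\{1,\dots,X\}^{r-1}$. Each foreign vector excludes a fraction at most $1/X$ of the choices.

Next we use the convexity device of Behrend \cite{Beh}. Let $\Pi=a_1\cdots a_r$. Put $u_l=\Pi/a_l$ for $l<r$ and $u_r=-(r-1)\Pi/a_r$. For $1\le m\le M$ define
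\[
\omega(m)=m+pMm^2,\qquad v^m=Hv+\omega(m)u,\qquad H=2p\,\omega(M)\|u\|_\infty+1 .
\]
Consider a vector $(v_1^{m_1},\dots,v_r^{m_r})$. By the choice of $H$, it solves no foreign equation. If it solves the equation of $a$, then $\sum_{l<r}\omega(m_l)=(r-1)\omega(m_r)$. This forces $\sum_{l<r}m_l=(r-1)m_r$ and $\sum_{l<r}m_l^2=(r-1)m_r^2$, so all the $m_l$ are equal.

Define
\[
B_{lm}=p(2L+1)v_l^m+\{-L,\dots,L\},\qquad B_l=\bigcup_{m\le M}B_{lm}.
\]
By \eqref{eq:L} these integers are $\lesssim n^{9/10}$, so the relevant congruences modulo $n$ are equalities. The sets $B_{lm}$ thus give disjoint subsets of $V$. A point of $B_1\times\dots\times B_r$ solves no foreign equation. It solves the equation of $a$ exactly when all its coordinates have the same index $m$ and its vector of offsets $j$ satisfies $a\cdot j=0$.

Apply $\Box$ over these $r$ blocks. It kills all terms of degree less than $r$. Hence $\Box\Phi=\psi_1+\dots+\psi_M+Q$, where the $\psi_m$ are copies of $\psi$ on disjoint sets of variables and $Q$ comes from the levels above $r$.

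A type $a'$ of level $r'>r$ has $D_{a'}\le R$. It has $\lesssim(M(2L+1))^rn^{r'-r-1}$ solutions that meet all the blocks. By \eqref{eq:L},
\[
\|Q\|_2^2\lesssim R^2\Big(\frac{M(2L+1)}n\Big)^r\le\frac{R^2M^r}{D^2}\le M^rn^{-(r-1)/10}.
\]
Result \ref{res:tools}(a) gives $\|Q\|_{2J}^2\lesssim(2^pM)^rn^{-(r-1)/10}$. This tends to $0$, since $2^pM=n^{o(1)}$ and $r\le2(r-1)$. Lemma \ref{lem:taylor} gives $|\E\,\e(\Box\Phi)|\le2e^{-J}$, and Result \ref{res:tools}(e) completes the proof.
\end{proof}

\subsection{Concluding remarks}
The theorems do not cover the Hankel matrix, the fourth ensemble in Result \ref{res:AS}. Its traces count solutions of linear equations with weights that depend on the solution, so its lattice needs a separate description. It would also be interesting to allow prime factors of $n$ that are at most $p$. A root of a closed word then need not be closed, and the congruences change.

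\section{Appendix}

We prove Lemma \ref{lem:gauss} by reducing $W_k$ to a multilinear polynomial and comparing with Gaussian input.

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Put $x=(b-q)/\sigma$ on all of $\Z_n$, and $\lambda_\xi=\hat x(\xi)/\sqrt n$. Then
\[
W_k=n^{-1/2}\sum_{\xi\ne0}h_k(\lambda_\xi),
\]
with $|\lambda_\xi|$ in place of $\lambda_\xi$ for $RC_n$. For $\xi\ne0$, the number $\sigma\hat x(\xi)$ equals $\hat f(\xi)-q$, or $\hat f(\xi)$ for $RC_n$. Expand $h_k$ in monomials, and add and subtract the term $\xi=0$. This shows that $W_k$ has size $\lesssim1$.

Define $W_k$ by the same formula for \emph{Gaussian input}. This means that the $x_v$, $v\in V$, are independent standard normal variables, and $x_0$ is an independent centred normal variable of variance $1$ for $C_n$ and $2$ for $SC_n$. The $\lambda_\xi$ with $0\le\xi<n/2$ are then independent. For $\xi\ne0$ they are standard normal: real for $SC_n$ and complex otherwise.

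Up to the factor $\kappa_k$, the function $h_k(\lambda_\xi)$ is the Wick product of $k$ factors $\lambda_\xi$, half of them conjugated in the case of $RC_n$ \cite[Chapter 3]{Ja}. Let $a=(1,\dots,1)$, or $a=(1,-1,\dots,1,-1)$ for $RC_n$. Multilinearity of Wick products gives the polynomial identity
\begin{equation}\label{eq:wick}
W_k=\kappa_kn^{-(k-1)/2}\sum_{a\cdot i=0}{:}x_{i_1}\cdots x_{i_k}{:}\ -\ \kappa_kn^{-1/2}\,{:}\lambda_0^k{:}\,.
\end{equation}
In a Wick product, a variable $x_v$ with $v\in V$ that occurs $m$ times contributes $\He_m(x_v)$.

Let $H_k$ be the part of the first term of \eqref{eq:wick} with $i$ distinct. It is multilinear and homogeneous of degree $k$, and $\Inf_vH_k\lesssim1/n$. We claim that, for both inputs,
\begin{equation}\label{eq:WH}
\|W_k-H_k\|_2\lesssim n^{-1/2}.
\end{equation}

The last term of \eqref{eq:wick} obeys this bound. Group the non-distinct tuples by their pattern, keeping the positions equal to $0$ separate for $C_n$ and $SC_n$. Split each $\He_m(x_v)$ into its mean and a centred part. The mean vanishes for $m\le2$.

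Consider a term with $j$ centred factors and $z$ means. Products of centred factors are orthogonal unless they involve the same variables. So the squared $L^2$-norm of its sum over $i$ is $\lesssim n^{j+2z}$. This improves by a factor $n$ if some variable of $V$ has a nonzero coefficient in the merged equation.

We need the bound $\lesssim n^{k-2}$. Since the tuple is not distinct, $k-j-2z\ge1$, and only the case of equality needs the improvement. In that case either some variable of $V$ occurs exactly once, or a single variable fills all $k\le3$ positions. In the second situation its coefficient is nonzero, because $k=3$ is odd and $k=2$ occurs only for $C_n$. This proves \eqref{eq:WH}, and with it the bound on $\Inf_vW_k$.

For Gaussian input, $W$ is $(2/n)^{1/2}$ times a sum of $(n-1)/2$ independent, identically distributed centred vectors. They have identity covariance and third moments $\lesssim1$. The variable $Z$ is within $O(n^{-1/2})$ in $L^2$ of the standardised $\lambda_0$, which is independent of $W$. So the estimate for the characteristic function holds for Gaussian input. It passes to Bernoulli input by \eqref{eq:WH} and Result \ref{res:tools}(d), applied to $t\cdot H+uZ$.

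Finally, $Z$ and the $H_k$ are mutually orthogonal, and their variances are the same for both inputs. These variances are $1+o(1)$ by the Gaussian case. Together with \eqref{eq:WH}, this gives the lower bound on the variance.
\end{proof}

\end{document}
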